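# On the Minimum Grid Size for Binned Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive first-order expansions for the bias and mean integrated squared error of a binned kernel density estimator on an arbitrary $d$-dimensional lattice, for smooth densities and bins that are small relative to the bandwidth $h$. For piecewise smooth product kernels, the orientation of the grid changes the order of the error. Consider the product Epanechnikov kernel, a bandwidth of optimal order, and a compactly supported density with square integrable second derivatives. For binning to be negligible, a rectangular grid is known to need a number of points of larger order than $h^{-2d}$. We show that on a suitably tilted grid a number of larger order than $h^{-d-1}(\log h^{-1})^{(d-1)/4}$ suffices. We also show that this condition is necessary for every weighted sum of translates of the same scaled kernel, even if the centres and real weights depend on the data. Corresponding results hold for compactly supported, piecewise smooth product kernels whose first discontinuous derivative has nonzero total jump. The jump condition is not needed if one set of counts must serve a range of bandwidths.

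*Key words and phrases:* Admissible lattice, aliasing, binning rules, lower bounds, product kernel.

## 1. Introduction

For large samples, a kernel density estimator is seldom computed from its definition. The data are first moved to a grid, and the kernel is applied to the grid counts; see Silverman (1982), Scott (1985) and Wand (1994). The cost is then governed by the number $M$ of grid points. One would therefore like to know how small $M$ can be before the binned estimator $\tilde f$ ceases to behave like the ordinary estimator $\hat f$.

Hall and Wand (1996), building on Hall (1982), Scott and Sheather (1985) and Jones (1989), treated this question for rectangular grids. Their main expansions show that jumps in the $(p-1)$th derivative of the kernel, with $p$ even, contribute a bias of size $(\delta/h)^p$, where $\delta$ is the bin width and $h$ the bandwidth. For the product Epanechnikov kernel in $d$ dimensions each bin width must be $o(h^2)$, so $M$ must be of larger order than $h^{-2d}$. If $d\ge4$ and $h$ has optimal order, the grid then has more points than the sample. In this article we show that most of this cost comes from aligning the grid with the axes of the kernel, and we determine how much of it is unavoidable.

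Binning on a general lattice is described in Section 2, together with our regularity conditions. In Section 3 we find the first-order effect of binning explicitly, for a general lattice and without requiring the kernel to be differentiable. For piecewise smooth product kernels, and the lattices used in numerical integration by Frolov (1976), the term $(\delta/h)^p$ is replaced by its $d$th power, apart from a logarithm. In two dimensions it is enough to rotate the usual square grid through $22.5^\circ$.

In Section 4 we show that, if the jumps do not sum to zero, no estimator formed from $M$ translates of the scaled kernel has an error bound of smaller order. This holds for each fixed density, for arbitrary centres, and for weights of any sign and size. The obstacle is that the Fourier transform of the kernel has zeros, near which an error in the weights goes unseen.

The two bounds are combined in Section 5. For such a kernel of order $k$, a smooth compactly supported density and a bandwidth of optimal order, the error of binning can be made negligible if and only if $M$ is of larger order than
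$$h^{-d-k/p}(\log h^{-1})^{(d-1)/(2p)}.$$
The corresponding threshold for rectangular grids is $h^{-d-dk/p}$. Proofs are given in the appendices.

## 2. Binned Estimators on a General Lattice

### 2.1. *Grids and Binning Rules*

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbf R^d$, and put $K_h(x)=h^{-d}K(x/h)$. The unbinned estimator is
$$\hat f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$
Unequal bandwidths in fixed ratios reduce to this case on rescaling the axes.

A grid is a set $\{Aj:j\in\mathbf Z^d\}$, where $A$ is a nonsingular matrix. We call the operator norm $\delta$ of $A$ the *bin width*, and write $v=|\det A|$. Given a binning kernel $W$, define
$$\tilde f(x)=n^{-1}\sum_{j\in\mathbf Z^d}N_jK_h(x-Aj),\qquad N_j=\sum_{i=1}^nW(A^{-1}X_i-j).$$
Simple binning takes $W$ to be the indicator of $(-\frac12,\frac12]^d$, and linear binning takes $W(z)=\prod_i(1-|z_i|)_+$. Hall and Wand (1996) consider diagonal $A$. For every $A$ the values of $\tilde f$ on the grid form a convolution on $\mathbf Z^d$, so the fast Fourier transform remains available.

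Throughout, $\|\cdot\|$ is the $L^2$ norm, $\alpha$ is a multi-index of degree $|\alpha|$, and $\varphi_g(\xi)=\int e^{-2\pi\mathrm i\xi\cdot x}g(x)\,dx$. The symbol $\sum'$ denotes summation over the nonzero points $\ell$ of the dual lattice $(A^{-1})^T\mathbf Z^d$. Positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2. *Regularity Conditions*

Fix integers $k\ge2$ and $1\le s\le k$.

**(C1)** $K$ is continuous almost everywhere, $|K(x)|\le C(1+|x|)^{-d-k-1}$ and $\int K=1$. Its moments of degrees $1,\dots,k-1$ vanish, and some moment of degree $k$ does not.

**(C2)** $W$ is bounded, measurable and compactly supported, $\int W=1$, and its moments of degrees $1,\dots,s-1$ vanish.

**(C3)** $f$ and its weak derivatives up to order $k$ are square integrable.

**(C4)** As $n\to\infty$, we have $h\to0$, $nh^d\to\infty$ and $\delta/h\to0$.

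Put
$$U(z)=\sum_jW(z-j),\qquad \omega=\int_{[0,1]^d}U^2 .$$
Then $\omega\ge1$, with equality if and only if $U=1$ almost everywhere. We call a rule *regular* if $\omega=1$ and (C2) holds with $s=k$. Simple and linear binning are regular when $k=2$. For larger $k$, one obtains a regular rule by convolving the simple binning kernel with a bounded, compactly supported function of unit integral whose moments are chosen recursively to satisfy (C2).

Define
$$b_K=\frac{(-1)^k}{k!}\int K(z)(z\cdot\nabla)^kf\,dz,\qquad b_W=\frac1{s!}\int W(z)(Az\cdot\nabla)^sf\,dz,$$
and $\rho=(nh^d)^{-1}+h^{2k}$. Note that $b_W=O(\delta^s)$. Under the conditions above, the unbinned estimator satisfies the standard formula
$$E\|\hat f-f\|^2=(nh^d)^{-1}\|K\|^2+h^{2k}\|b_K\|^2+o(\rho)\asymp\rho. \tag{2.1}$$

### 2.3. *Piecewise Smooth Product Kernels*

Our sharpest results concern the following class, whose members satisfy (C1).

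**(P)** $K(x)=\prod_iL(x_i)$, where $L$ is a bounded univariate kernel of order $k$. There are an integer $p\ge1$ and points $u_1<\dots<u_q$ such that $L$ vanishes outside $[u_1,u_q]$ and agrees on each $(u_m,u_{m+1})$ with a function having $p$ continuous derivatives on the closed interval. The derivatives of $L$ of orders $0,\dots,p-2$ are continuous on $\mathbf R$, and $L^{(p-1)}$ has jumps $J_1,\dots,J_q$, not all zero, at $u_1,\dots,u_q$.

Let $J=\sum_mJ_m$ be the total jump. The Epanechnikov kernel $\frac34(1-x^2)_+$ has $p=2$ and $J=3$. More generally, $J\ne0$ whenever $L$ is symmetric, is a polynomial on its supporting interval, and has even $p$. The triweight kernel, with $p=4$, is another example. The uniform, triangular and biweight kernels have $p=1,2,3$ respectively, and $J=0$.

The $p$th distributional derivative of $L$ consists of point masses $J_m$ and an integrable function. By the Riemann–Lebesgue lemma, as $|t|\to\infty$,
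$$(2\pi\mathrm it)^p\varphi_L(t)=S(t)+o(1),\qquad S(t)=\sum_mJ_me^{-2\pi\mathrm iu_mt}. \tag{2.2}$$
We shall also use the functions
$$\Pi(t)=\prod_{i=1}^d\max(1,|t_i|),\qquad \psi(y)=(2+y)^{-2p}\{\log(2+y)\}^{d-1}\quad(y\ge0).$$

## 3. Accuracy of the Binned Estimator

### 3.1. *Effect of the Grid on Bias*

Let $K^{[\alpha]}(x)=x^\alpha K(x)$, and let $\varphi_\alpha$ be its Fourier transform. The error made in integrating $K^{[\alpha]}$ by a Riemann sum on the scaled grid is
$$e_\alpha(y)=vh^{-d}\sum_jK^{[\alpha]}(y-Aj/h)-\int K^{[\alpha]} . \tag{3.1}$$
This function is periodic with mean zero, and its other Fourier coefficients are $\varphi_\alpha(h\ell)$. Its mean square is therefore $a_\alpha=\sum'|\varphi_\alpha(h\ell)|^2$.

Assume (C1), (C2) and (C4), and that $f$ has bounded, uniformly continuous derivatives of orders $0,\dots,k$. We prove in Appendix A that, uniformly in $x$,
$$E\tilde f(x)-E\hat f(x)=b_W(x)+\sum_{|\alpha|<k}\frac{(-h)^{|\alpha|}}{\alpha!}\{\partial^\alpha f(x)+o(1)\}\,e_\alpha(x/h)+o(\delta^s+h^k). \tag{3.2}$$
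The first term comes from the binning rule. The sum reflects the interaction of the kernel with the grid, and to first order it is the same for all rules.

### 3.2. *Effect of the Grid on Mean Integrated Squared Error*

Define
$$Q=\sum{}'\ \Big\|\sum_{|\alpha|<k}\frac{(-h)^{|\alpha|}}{\alpha!}\varphi_\alpha(h\ell)\,\partial^\alpha f\Big\|^2 . \tag{3.3}$$
Under (C1)–(C4) we prove in Appendix A that
$$Q\asymp\sum_{|\alpha|<k}h^{2|\alpha|}a_\alpha \tag{3.4}$$
and
$$E\|\tilde f-f\|^2=\omega(nh^d)^{-1}\|K\|^2+\|h^kb_K+b_W\|^2+Q+o(\rho+\delta^{2s}+Q). \tag{3.5}$$
If in addition the rule is regular, then
$$E\|\tilde f-f\|^2=E\|\hat f-f\|^2+Q+o(\rho+Q),\qquad E\|\tilde f-\hat f\|^2=Q+o(\rho+Q). \tag{3.6}$$

Following Hall and Wand, we measure the error of binning by
$$\mathrm{RMISE}=E\|\tilde f-\hat f\|^2\big/E\|\hat f-f\|^2 ,$$
and we call it *negligible* if $\mathrm{RMISE}\to0$. By (2.1), (3.4) and (3.6), a regular rule has negligible error if and only if
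$$h^{2|\alpha|}a_\alpha=o(\rho)\qquad\text{for all }|\alpha|<k. \tag{3.7}$$
The same condition is necessary and sufficient for $E\|\tilde f-f\|^2\sim E\|\hat f-f\|^2$. It does not involve $f$.

### 3.3. *Special Case of a Rectangular Grid*

Assume (P), (C3) and (C4), and let $A=\operatorname{diag}(\delta_1,\dots,\delta_d)$, so that $\delta=\max_i\delta_i$. We show in Appendix B that
$$Q=\|f\|^2\sum_{i=1}^d\Big(\frac{\delta_i}h\Big)^{2p}\sum_{l\ne0}\frac{|S(lh/\delta_i)|^2}{(2\pi l)^{2p}}+o\{(\delta/h)^{2p}\}, \tag{3.8}$$
and that $Q\asymp(\delta/h)^{2p}$ if $J\neq0$. For the Epanechnikov kernel,
$$Q\sim\frac{\|f\|^2}{80}\sum_{i=1}^d\Big(\frac{\delta_i}h\Big)^4\{1-15\theta_i^2(1-\theta_i)^2\}, \tag{3.9}$$
where $\theta_i$ is the fractional part of $2h/\delta_i$. A bandwidth that is a multiple of the bin widths is thus the worst choice. Taking each $\theta_i=\frac12$ divides the constant by 16, but leaves the order unchanged.

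### 3.4. *Special Case of an Admissible Grid*

Let $A=\delta A_0$, where $A_0$ is a fixed matrix of norm one. The grid is called *admissible* if
$$\nu=\inf_{m\in\mathbf Z^d\setminus\{0\}}\ \prod_{i=1}^d\big|\{(A_0^{-1})^Tm\}_i\big|>0 .$$
When $d=2$ we may take $A_0$ to be rotation through $\pi/8$. The product is then $|(m_1+m_2)^2-2m_2^2|/\sqrt8$, which is at least $1/\sqrt8$.

Frolov (1976) gave examples for every $d$. The polynomial $\prod_{i=1}^d(x-2i+1)-1$ is irreducible over the rationals and has $d$ real roots $z_1,\dots,z_d$. If $(A_0^{-1})^T$ is proportional to the matrix $(z_i^{\,j-1})$, then the product is a fixed multiple of the absolute norm of a nonzero algebraic integer, so $\nu>0$.

Assume (P), (C3) and (C4). We show in Appendix B that on an admissible grid
$$Q=O\big[\psi\{(h/\delta)^d\}\big]=O\big[(\delta/h)^{2pd}\{\log(h/\delta)\}^{d-1}\big]. \tag{3.10}$$
If (P) holds with $p\ge2$, then under the conditions for (3.2) we also have, uniformly in $x$,
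$$E\tilde f(x)-E\hat f(x)=b_W(x)+O\big[(\delta/h)^{pd}\{\log(h/\delta)\}^{d-1}\big]+o(\delta^s+h^k). \tag{3.11}$$

For example, take the bivariate product Epanechnikov kernel with $h\asymp n^{-1/6}$ and simple or linear binning. The square grid requires $\delta=o(h^2)$. After rotation through $\pi/8$ it is enough that $\delta=o\{h^{3/2}(\log h^{-1})^{-1/8}\}$.

### 3.5. *Special Case of the Normal Kernel*

Let $K$ be the standard normal density, let $A=\delta I$, and put $r=h/\delta$. Since $\varphi_K(t)=\exp(-2\pi^2|t|^2)$, formula (3.4) gives $Q\asymp(1+h^2r^2)\exp(-4\pi^2r^2)$. Also $r^2\exp(-4\pi^2r^2)\le C\exp(-2\pi^2r^2)$. Hence, under (C3) and (C4) with $h\asymp n^{-1/(d+4)}$, a regular rule has negligible error if and only if
$$\pi^2(h/\delta)^2-\log h^{-1}\to\infty. \tag{3.12}$$

### 3.6. *Comparison with Hall and Wand* (1996) *and Later Work*

Formulae (3.2) and (3.5) correspond to Hall and Wand's formulae (3.2) and (3.11), and to the multivariate versions in their Section 5.2. Their term due to roughness of the kernel contains a bounded function which they evaluate when the jumps and the point of estimation lie on the grid. Here the term is explicit for every lattice and bandwidth, and the smoothness required of $f$ does not grow with that of $K$. The factor $\omega$, absent from their variance formula, is needed for rules whose weights do not sum to one. On the other hand, our remainders are measured against the error of $\hat f$, and we do not retain their second-order term of size $n^{-1}$.

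Holmström (2000) studied the accuracy and computational complexity of the multivariate binned estimator further, and Pawlak and Stadtmüller (1999) treated unequally spaced univariate grids. We know of no earlier result on binning that gives the exponent in (3.10).

The tools of this section come from approximation theory. The separation of a main term from its aliases follows de Boor, DeVore and Ron (1994) and Blu and Unser (1999). Terms like the sum in (3.2) are the saturation errors of Maz'ya and Schmidt (2007). The lattice point count behind (3.10) is Frolov's. Temlyakov (2019) and Temlyakov and Ullrich (2019) used such counts to bound cubature errors for products of B-splines, with the same logarithmic factors.

## 4. Limits to the Accuracy of Any Approximation

### 4.1. *Motivation*

One might hope to improve on (3.10) with irregular centres, with centres chosen after seeing the data, or with weights fitted by least squares. All these possibilities are covered by
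$$\check f(x)=\sum_{j=1}^Mw_jK_h(x-y_j), \tag{4.1}$$
where $M\ge1$ is nonrandom and the centres $y_j\in\mathbf R^d$ and weights $w_j\in\mathbf R$ are arbitrary measurable functions of the data. They may also depend on $h$ and on $f$. The results of this section are proved in Appendix C.

### 4.2. *Accuracy at a Single Bandwidth*

Assume (P) with $J\ne0$, and let $f$ be any square integrable density. There is a constant $c>0$, depending only on $K$ and $f$, such that for all $0<h\le1$, all $M$, and all centres and weights,
$$\|\check f-E\hat f\|^2\ge c\,\psi(Mh^d). \tag{4.2}$$
If also (C3) holds, $h\to0$ and $nh^d\to\infty$, then uniformly over estimators of the form (4.1),
$$\min\big\{E\|\check f-\hat f\|^2,\ E\|\check f-f\|^2\big\}\ge c\,\psi(Mh^d)-o(\rho). \tag{4.3}$$
An admissible grid covering a fixed cube has $M\asymp\delta^{-d}$ points. Thus (4.3) matches (3.6) and (3.10), including the power of the logarithm.

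A rectangular grid cannot be rescued by better weights or unequal spacing. Under the conditions for (4.2), if the $i$th coordinates of the centres take at most $M_i$ distinct values, then
$$\|\check f-E\hat f\|^2\ge c\,(2+M_ih)^{-2p}. \tag{4.4}$$

For the standard normal kernel, with $f$ square integrable and $0<h\le1$, the counterpart of (4.2) is
$$\|\check f-E\hat f\|^2\ge c\exp\{-C(Mh^d)^{2/d}\}. \tag{4.5}$$

### 4.3. *Accuracy over a Range of Bandwidths*

The condition $J\ne0$ cannot simply be removed. For the triangular kernel, $\varphi_L$ has a double zero at every nonzero integer. If $A=\delta I$ and $h/\delta$ is an integer, then $Q=0$, and a regular rule has negligible error however slowly $h/\delta$ diverges.

This cancellation depends on matching the grid to the bandwidth, whereas data are often binned once and then smoothed with many bandwidths. Suppose that the same centres and weights are used with every bandwidth $\lambda h$, $1\le\lambda\le2$. *Then (4.2) and (4.3) hold for every kernel satisfying (P), whatever the value of $J$, provided that each squared norm is averaged over $\lambda\in[1,2]$.*

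### 4.4. *Comparison with Other Lower Bounds*

Turner, Liu and Rigollet (2021) studied estimators of the form (4.1) with centres selected from the sample. For very smooth kernels they attain minimax rates with $h^{-d-\varepsilon}$ centres, where $h$ is the optimal bandwidth and $\varepsilon>0$ is arbitrary. Their lower bound for general weights is of order $h^{-d}/\log n$. It is a worst case over a Hölder class, assumes polynomially bounded weights, and leaves the kernel and bandwidth free. Our bounds fix the kernel and bandwidth, and so reveal the cost of the kernel's roughness.

In discrepancy theory, the lower bounds for B-splines discussed by Temlyakov and Ullrich (2019) take a supremum over the sizes and shapes of the supports. In (4.2) there is only one size and one shape.

Our proof borrows three ideas. Inequality (C.2) is a version of the convolution square bound of Vybíral (2020) and Krieg and Vybíral (2023). Summation over dyadic boxes of equal volume goes back to Roth (1954). Averaging over dilations to remove zeros of a Fourier transform is familiar from Beck and Chen (1987). The additional step needed at a single bandwidth is to construct large sets of frequencies whose differences avoid the zeros of $\varphi_K$, and this is where $J\ne0$ is used.

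## 5. The Minimum Grid Size

Assume (P) with $J\ne0$. Let $f$ be compactly supported and satisfy (C3), and let $h\asymp n^{-1/(2k+d)}$, which is the optimal order. Put
$$M^*=h^{-d-k/p}(\log h^{-1})^{(d-1)/(2p)}. \tag{5.1}$$
Our main conclusions are as follows.

> (i) *Estimators of the form (4.1) with $E\|\check f-\hat f\|^2=o(E\|\hat f-f\|^2)$ exist if and only if $M/M^*\to\infty$.*
>
> (ii) *Estimators of the form (4.1) with $E\|\check f-f\|^2=O(E\|\hat f-f\|^2)$ exist if and only if $\liminf M/M^*>0$.*
>
> (iii) *Whenever such estimators exist, any regular binning rule on an admissible grid provides one. For $k=2$ this includes simple and linear binning.*

To see this, note that $\rho\asymp h^{2k}\asymp\psi(M^*h^d)$. The function $\psi$ is positive, continuous and regularly varying with negative index. Hence $\psi(Mh^d)=o(\rho)$ if and only if $M/M^*\to\infty$, and $\psi(Mh^d)=O(\rho)$ if and only if $\liminf M/M^*>0$. Necessity in (i) and (ii) now follows from (2.1) and (4.3).

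For sufficiency, take an admissible grid with $\delta=CM^{-1/d}$. Only grid points within distance $O(\delta)$ of the support of $f$ can receive weight, and if $C$ is large there are at most $M$ of them for all large $n$. Since $Mh^d\to\infty$, condition (C4) holds, and (3.6) and (3.10) complete the proof.

The results of Section 3 hold along arbitrary sequences satisfying (C4), and hence uniformly for bandwidths in $[h,2h]$. By Section 4.3, therefore, (i)–(iii) remain true when $J=0$ if the stated accuracy is required uniformly over that range from a single set of centres and weights.

When $J\ne0$, the threshold for regular binning on a rectangular grid is $h^{-d-dk/p}$, by (3.6) and (3.8). By (4.4), no choice of weights on a rectangular grid of smaller order even preserves the rate of convergence. Table I compares the two thresholds for the Epanechnikov kernel. In that case $M^*\asymp n^{(d+1)/(d+4)}(\log n)^{(d-1)/4}$, which is $o(n)$ in every fixed dimension.

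**TABLE I.** Orders That the Grid Size Must Exceed for Negligible Binning Error (Product Epanechnikov Kernel)

| $d$ | Rectangular grid | Admissible grid, and best possible |
|---|---|---|
| 1 | $n^{2/5}$ | $n^{2/5}$ |
| 2 | $n^{2/3}$ | $n^{1/2}(\log n)^{1/4}$ |
| 3 | $n^{6/7}$ | $n^{4/7}(\log n)^{1/2}$ |
| 4 | $n$ | $n^{5/8}(\log n)^{3/4}$ |
| 5 | $n^{10/9}$ | $n^{2/3}\log n$ |

For the normal kernel, under the same conditions on $f$ and $h$, formulae (3.12) and (4.5) show that the minimum number of centres has exact order $h^{-d}(\log h^{-1})^{d/2}$. For that kernel a cubic grid already attains the best order.

These conclusions are asymptotic, with constants that depend on $d$, $K$ and $f$. They do not determine the threshold at a single bandwidth when $J=0$. The lower bounds also do not cover methods that alter the kernel, for example by renormalizing it on the grid and interpolating, since such methods leave the class (4.1).

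## APPENDIX A: Proof of (3.2) and (3.4)–(3.6)

*Riemann sums.* For a function $G$, define $e_G$ as in (3.1), with $G$ in place of $K^{[\alpha]}$. The cells of the lattice $h^{-1}A\mathbf Z^d$ have volume $vh^{-d}$ and diameter $O(\delta/h)$. If $|G(x)|\le(1+|x|)^{-d-1/2}$, comparison with an integral gives
$$\sup_y\ vh^{-d}\sum_j|G(y-Aj/h)|\le C, \tag{A.1}$$
where $C$ does not depend on $G$. Parseval's identity gives
$$\sum{}'\,|\varphi_G(h\ell)|^2\le\sup|e_G|^2. \tag{A.2}$$
If such a $G$ is fixed and continuous almost everywhere, then $\sup|e_G|\to0$. Indeed, along any sequence of points $y$, the Riemann sums are integrals of step functions that converge to $G$ almost everywhere and are dominated by $C(1+|x|)^{-d-1/2}$.

*Pointwise bias.* Put $F(x)=\int W(z)f(x+Az)\,dz$. Then $EN_j=nvF(Aj)$, so
$$E\tilde f(x)=v\sum_jF(Aj)K_h(x-Aj). \tag{A.3}$$
Under the conditions for (3.2), the derivatives of $F$ up to order $k$ converge uniformly to those of $f$, and
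$$\Big|F(x-hy)-\sum_{|\alpha|\le k}\frac{(-hy)^\alpha}{\alpha!}\partial^\alpha F(x)\Big|\le h^k|y|^k\gamma(h|y|),$$
where $\gamma$ is a fixed bounded function with $\gamma(0+)=0$. By (C1), uniformly in $y$,
$$|K(y)|\,|y|^k\gamma(h|y|)=o(1)\,(1+|y|)^{-d-1/2}.$$
Substitute the expansion into (A.3) and into $K_h*F$, and use (A.1). This gives
$$E\tilde f(x)-K_h*F(x)=\sum_{|\alpha|\le k}\frac{(-h)^{|\alpha|}}{\alpha!}\partial^\alpha F(x)\,e_\alpha(x/h)+o(h^k).$$
The terms with $|\alpha|=k$ are $o(h^k)$, because $\sup|e_\alpha|\to0$. Taylor's theorem and uniform continuity give $K_h*(F-f)=b_W+o(\delta^s)$ uniformly. This proves (3.2).

*Variance.* From now on assume (C1)–(C4). Write
$$Z_y(x)=\sum_jW(A^{-1}y-j)K_h(x-Aj),\qquad Tg=\int Z_y\,g(y)\,dy ,$$
so that $\tilde f=n^{-1}\sum_iZ_{X_i}$ and $E\tilde f=Tf$. By (C2) and (A.1), both $\int|Z_y(x)|\,dx$ and $\int|Z_y(x)|\,dy$ are uniformly bounded. Schur's test therefore gives $\|Tg\|\le C\|g\|$.

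The sum defining $Z_y$ has a bounded number of nonzero terms, each with $|Aj-y|\le C\delta$. By continuity of translation in $L^2$,
$$\sup_y\|Z_y-U(A^{-1}y)K_h(\cdot-y)\|=o(h^{-d/2}). \tag{A.4}$$
Also $\int U(A^{-1}y)^2g(y)\,dy\to\omega\int g$ for every integrable $g$. For continuous, compactly supported $g$ this follows by summing over cells, and the general case follows by approximation in $L^1$. Hence
$$\int\operatorname{Var}\tilde f=n^{-1}\big(E\|Z_{X_1}\|^2-\|Tf\|^2\big)=\{\omega\|K\|^2+o(1)\}(nh^d)^{-1}. \tag{A.5}$$
If $\omega=1$, then (A.4) also gives $\int\operatorname{Var}(\tilde f-\hat f)=o\{(nh^d)^{-1}\}$.

*Integrated squared bias.* Let $\Omega=\{\xi:|\xi|<1/(2\delta)\}$. Nonzero points of the dual lattice have length at least $1/\delta$, so the translates $\Omega+\ell$ are disjoint. Define $f_0$ and $F_0$ by restricting $\varphi_f$ and $\varphi_F$ to $\Omega$. Since $\varphi_F(\xi)=\varphi_f(\xi)\varphi_W(-A^T\xi)$, condition (C3) gives
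$$\|f-f_0\|+\|F-F_0\|=O(\delta^k)=o(h^k). \tag{A.6}$$
Moreover, $\partial^\alpha F_0\to\partial^\alpha f$ in $L^2$ for $|\alpha|\le k$.

As in (A.3), $Tf_0=\sum_jvF_0(Aj)K_h(\cdot-Aj)$. The numbers $vF_0(Aj)$ are the Fourier coefficients of the periodic function $\sum_\ell\varphi_{F_0}(\xi-\ell)$. They are square summable, so the series for $Tf_0$ converges in $L^2$, by (A.1) and the Cauchy–Schwarz inequality. Consequently
$$\varphi_{Tf_0}(\xi)=\varphi_K(h\xi)\sum_\ell\varphi_{F_0}(\xi-\ell).$$
Thus $Tf_0=K_h*F_0+R$, where $\varphi_R$ vanishes on $\Omega$, and
$$\|Tf_0-f_0\|^2=\|K_h*F_0-f_0\|^2+\|R\|^2,\qquad \|R\|^2=\int|\varphi_{F_0}(\xi)|^2\sum{}'\,|\varphi_K(h\ell+h\xi)|^2\,d\xi. \tag{A.7}$$
Expanding $\varphi_K$ and $\varphi_W$ at the origin, and using (C3), dominated convergence and (A.6), we obtain in $L^2$
$$K_h*F_0-f_0=h^kb_K+b_W+o(h^k+\delta^s). \tag{A.8}$$

To evaluate $\|R\|$, write
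$$\varphi_K(h\ell+h\xi)=\sum_{|\alpha|<k}\frac{(-2\pi\mathrm ih\xi)^\alpha}{\alpha!}\varphi_\alpha(h\ell)+h^k\varphi_{G_{h,\xi}}(h\ell),$$
where
$$G_{h,\xi}(x)=h^{-k}K(x)\Big\{e^{-2\pi\mathrm ih\xi\cdot x}-\sum_{m<k}\frac{(-2\pi\mathrm ih\xi\cdot x)^m}{m!}\Big\}.$$
Put $\sigma_h(\xi)=\sum'|\varphi_{G_{h,\xi}}(h\ell)|^2$. Since $|G_{h,\xi}(x)|\le C|\xi|^k(1+|x|)^{-d-1}$, inequalities (A.1) and (A.2) give $\sigma_h(\xi)\le C|\xi|^{2k}$.

For fixed $\xi$, the function $G_{h,\xi}$ differs from the fixed function $K(x)(-2\pi\mathrm i\xi\cdot x)^k/k!$ by at most $C_\xi h^{1/2}(1+|x|)^{-d-1/2}$. The facts about Riemann sums therefore show that $\sigma_h(\xi)\to0$. Since $|\varphi_{F_0}|\le C|\varphi_f|$, dominated convergence gives $\int|\varphi_{F_0}|^2\sigma_h\to0$. By Minkowski's inequality,
$$\|R\|=Q_0^{1/2}+o(h^k),$$
where $Q_0$ is (3.3) with $F_0$ in place of $f$.

The Gram matrix of $\{\partial^\alpha f:|\alpha|<k\}$ is positive definite, because $\varphi_f$ does not vanish near the origin and a nonzero polynomial cannot vanish on an open set. This proves (3.4). The corresponding Gram matrix for $F_0$ converges to it, so $Q_0=\{1+o(1)\}Q$. Hence
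$$\|R\|^2=Q+o(Q+h^{2k}). \tag{A.9}$$

By (A.6) and the boundedness of $T$, we have $\|Tf-f\|=\|Tf_0-f_0\|+o(h^k)$. Now (A.5) and (A.7)–(A.9) give (3.5).

For a regular rule, $\omega=1$ and $\|b_W\|=o(h^k)$, which gives the first part of (3.6). In that case also $\|F_0-f\|=O(\delta^k)$, so $\|Tf-K_h*f\|=\|R\|+o(h^k)$. The second part follows from (A.9) and the remark after (A.5).

## APPENDIX B: Proof of (3.8)–(3.11)

Under (P), the $p$th distributional derivative of $x^mL(x)$ is a finite measure for each integer $m\ge0$. Therefore
$$|\varphi_\alpha(t)|\le C\,\Pi(t)^{-p},\qquad |\alpha|<k. \tag{B.1}$$

*Rectangular grids.* By (B.1), each $a_\alpha=O\{(\delta/h)^{2p}\}$. Hence $Q=\|f\|^2a_0+O\{h(\delta/h)^{2p}\}$. Moreover,
$$a_0=\prod_{i=1}^d\Big\{1+\sum_{l\ne0}|\varphi_L(lh/\delta_i)|^2\Big\}-1,$$
and (3.8) follows from (2.2).

Suppose $J\ne0$. Dirichlet's theorem on simultaneous approximation provides an integer $l_0$ with the following property. For every real $r$ there is an $l$ with $1\le l\le l_0$ for which $lru_1,\dots,lru_q$ are so close to integers that $|S(lr)|\ge|J|/2$. The inner sums in (3.8) are thus bounded away from zero, and $Q\asymp(\delta/h)^{2p}$.

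For the Epanechnikov kernel $S(t)=3\cos2\pi t$. The Fourier series of the fourth Bernoulli polynomial gives
$$\sum_{l\ne0}\frac{\cos^2\pi l\theta}{(2\pi l)^4}=\frac{1-15\theta^2(1-\theta)^2}{720},\qquad0\le\theta\le1,$$
and (3.9) follows.

*Admissible grids.* Put $N=\nu(h/\delta)^d$. Every nonzero point $t=h\ell$ of the scaled dual lattice has $\prod_i|t_i|\ge N$. By taking differences, we see that a box with sides parallel to the axes and volume less than $N$ contains at most one lattice point. By slicing, such a box of volume $b$ contains at most $1+b/N$.

Let $j_1,\dots,j_d$ be nonnegative integers with sum $m$, and consider the set on which $2^{j_i}\le\max(1,|t_i|)<2^{j_i+1}$ for every $i$. On this set $2^m\le\Pi(t)<2^{m+d}$, and the set lies in a box of volume $2^{m+2d}$. It therefore contains no nonzero lattice point unless $2^{m+d}>N$, and in that case it contains at most $C2^m/N$. There are at most $(m+1)^{d-1}$ such sets for each $m$. So for fixed $\beta>1$,
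$$\sum{}'\,\Pi(h\ell)^{-\beta}\le\frac CN\sum_{m:\,2^{m+d}>N}(m+1)^{d-1}2^{-(\beta-1)m}=O\{N^{-\beta}(\log N)^{d-1}\}.$$
Taking $\beta=2p$ and using (B.1) and (3.4) proves (3.10).

If $p\ge2$ we may also take $\beta=p$. Then $e_\alpha$ is continuous and has an absolutely convergent Fourier series, so $\sup|e_\alpha|=O\{N^{-p}(\log N)^{d-1}\}$. Substitution into (3.2) proves (3.11).

## APPENDIX C: Proof of (4.2)–(4.5)

We treat Sections 4.2 and 4.3 together. For a single bandwidth, with $J\ne0$, put $V(t)=|\varphi_K(t)|^2$. For a range of bandwidths put $V(t)=\int_1^2|\varphi_K(\lambda t)|^2\,d\lambda$. Let
$$P(\xi)=\sum_{j=1}^Mw_je^{-2\pi\mathrm i\xi\cdot y_j}.$$
By Plancherel's theorem, the left side of (4.2), or its average over $\lambda$, equals
$$\int|P(\xi)-\varphi_f(\xi)|^2\,V(h\xi)\,d\xi .$$
Steps 2 and 3 below are valid for complex weights as well.

*Step 1: frequencies at which $V$ is not small.* We construct $\varepsilon\in(0,\frac12)$ and bounded Borel sets $B_0,B_1,\dots\subset\mathbf R$, where $B_j$ has measure $\varepsilon2^j$, such that the sets $D_j=B_j-B_j+[-\varepsilon,\varepsilon]$ satisfy
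$$D_j\subset[-C2^j,C2^j],\qquad V\ge c\,\Pi^{-2p}\ \text{ on every }D_{j_1}\times\dots\times D_{j_d}. \tag{C.1}$$
The constants depend only on $K$.

Consider first a single bandwidth. Choose $t_0\ge2$ so that the remainder in (2.2) has modulus at most $|J|/4$ for $|t|\ge t_0-1$. Choose $\varepsilon\in(0,\frac12)$ so that, for $|u|\le2\varepsilon$,
$$|\varphi_L(u)|\ge\tfrac12,\qquad\sup_t|S(t+u)-S(t)|\le|J|/4 .$$
Divide $[0,1)^q$ into $b$ congruent cubes, so small that $|S(t-t')-J|\le|J|/4$ whenever $t(u_1,\dots,u_q)$ and $t'(u_1,\dots,u_q)$, reduced modulo one, lie in the same cube. Among the numbers $t_0,2t_0,\dots,b2^jt_0$ we can find $2^j$ that correspond to a single cube. Let $B_j$ be the union of the intervals $[t,t+\varepsilon]$ over these numbers $t$.

A point of $D_j$ has the form $z=t-t'+u$, where $t$ and $t'$ are among the chosen numbers and $|u|\le2\varepsilon$. Thus $|z|\le bt_02^j$. If $t=t'$, then $|\varphi_L(z)|\ge\frac12$. Otherwise $|z|\ge t_0-1$, and our three choices give $|2\pi z|^p|\varphi_L(z)|\ge|J|/4$. Multiplying over coordinates proves (C.1).

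For a range of bandwidths, take $\varepsilon=\frac14$ and $B_j=[0,\varepsilon2^j]$. It suffices to find $\eta>0$ such that, for every real $t$, the set
$$\{\lambda\in[1,2]:|\varphi_L(\lambda t)|<\eta\max(1,|t|)^{-p}\}$$
has measure at most $1/(2d)$. Removing the $d$ exceptional sets then gives $V\ge\frac12\eta^{2d}\Pi^{-2p}$ everywhere.

We use the following fact. Suppose that a family of continuous functions on a compact interval is compact in the uniform norm, and that each member vanishes only on a null set. Then the measure of $\{|g|<\eta\}$ tends to zero with $\eta$, uniformly over members $g$. Otherwise a uniform limit of members would vanish on a set of positive measure.

Apply this on $[0,1]$ to the nonzero analytic functions $t\mapsto\sum_mJ_mz_me^{-2\pi\mathrm iu_mt}$ with $|z_m|=1$. These include all translates of $S$. We obtain $\eta_1>0$ such that $|S|<2\eta_1$ on a proportion at most $1/(4d)$ of any unit interval, and hence on a proportion at most $1/(2d)$ of any longer interval. Choose $t_0\ge1$ so that the remainder in (2.2) has modulus at most $\eta_1$ for $|t|\ge t_0$. For such $t$, any $\eta\le\eta_1(4\pi)^{-p}$ will do. For $|t|\le t_0$, apply the same fact to the nonzero analytic functions $\lambda\mapsto\varphi_L(\lambda t)$ on $[1,2]$.

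*Step 2: a rank inequality.* Let $B\subset\mathbf R^d$ be a bounded Borel set of positive measure, and let $\zeta\in\mathbf R^d$. The integral operator on $L^2(B)$ with kernel $P(\zeta+\xi-\xi')$ is a sum of $M$ operators of rank at most one, and its trace is $\operatorname{vol}(B)P(\zeta)$. The squared modulus of the trace is at most the rank times the squared Hilbert–Schmidt norm. Therefore
$$\operatorname{vol}(B)^2|P(\zeta)|^2\le M\int_B\!\int_B|P(\zeta+\xi-\xi')|^2\,d\xi\,d\xi'\le M\operatorname{vol}(B)\int_{\zeta+B-B}|P|^2,$$
that is,
$$\int_{\zeta+B-B}|P|^2\ge M^{-1}\operatorname{vol}(B)\,|P(\zeta)|^2. \tag{C.2}$$

*Step 3: summation over boxes.* Write $\psi=\psi(Mh^d)$ and $\tau(t)=\min\{1,\psi\,\Pi(t)^{2p}\}$. Let $g$ be any function such that $\|g\|\le\Gamma$ and $|g(\xi)|\ge\frac34$ for $|\xi|\le a$, where $0<a\le\varepsilon$. We claim that for $0<h\le1$,
$$\int|P(\xi)-g(\xi)|^2\,V(h\xi)\,\tau(h\xi)\,d\xi\ge c\,\psi, \tag{C.3}$$
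where $c$ depends only on $K$, $a$ and $\Gamma$.

Suppose first that $|P|<\frac12$ throughout the ball $|\xi|\le a$. On that ball $|P-g|\ge\frac14$, $V(h\xi)\ge c$ and $\tau(h\xi)=\min(1,\psi)\ge c\psi$. So (C.3) holds.

Otherwise, choose $\zeta$ with $|\zeta|\le a$ and $|P(\zeta)|\ge\frac12$. Let $m$ be the least integer such that
$$\varepsilon^d2^m\ge4(1+\Gamma)^2(2+Mh^d).$$
For nonnegative integers $j_1,\dots,j_d$ with sum $m$, put $D=\prod_iD_{j_i}$ and $B=h^{-1}\prod_iB_{j_i}$. Then $\operatorname{vol}(B)=h^{-d}\varepsilon^d2^m$ and $\zeta+B-B\subset h^{-1}D$. By (C.2), the $L^2$ norm of $P$ on $h^{-1}D$ is at least $1+\Gamma$. Hence
$$\int_{h^{-1}D}|P-g|^2\ge1. \tag{C.4}$$

Let $H$ be $2^{-2pm}$ times the sum of the indicators of these sets $D$. There are $\binom{m+d-1}{d-1}$ of them, and $2^m\asymp2+Mh^d$, so
$$2^{-2pm}\binom{m+d-1}{d-1}\asymp\psi .$$
Thus $H\le C\psi$, and (C.4) gives $\int|P-g|^2H(h\xi)\,d\xi\ge c\psi$. The first part of (C.1) also gives
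$$H(t)\le\prod_{i=1}^d\ \sum_{j\ge0:\ |t_i|\le C2^j}2^{-2pj}\le C\,\Pi(t)^{-2p}.$$
So $H\le C\min(\psi,\Pi^{-2p})=C\,\Pi^{-2p}\tau$. Since $H$ vanishes outside the sets $D$, the second part of (C.1) yields $H\le CV\tau$. This proves (C.3).

The function $g=\varphi_f$ is continuous, with $g(0)=1$ and $\|g\|=\|f\|$, so (C.3) applies to it. Since $\tau\le1$, we obtain (4.2) and its averaged form.

*Step 4: proof of (4.3).* Put $\|u\|_\tau^2=\int|\varphi_u(\xi)|^2\tau(h\xi)\,d\xi$, so that $\|u\|_\tau\le\|u\|$. Let $u$ be either $\hat f$ or $f$. By (C.3),
$$c\,\psi\le E\|\check f-E\hat f\|_\tau^2\le2E\|\check f-u\|^2+2E\|u-E\hat f\|_\tau^2. \tag{C.5}$$
In the setting of Section 4.3, each term is to be averaged over $\lambda$.

We have $|1-\varphi_K(t)|\le C|t|^k$ and $\tau(h\xi)\le\tau(\xi)$. Together with (B.1), these give, uniformly in $\lambda$,
$$E\|\hat f-E\hat f\|_\tau^2\le\frac C{nh^d}\int\Pi^{-2p}\tau,\qquad \|f-E\hat f\|_\tau^2\le Ch^{2k}\int|\xi|^{2k}|\varphi_f(\xi)|^2\tau(\xi)\,d\xi .$$
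Both integrals are bounded functions of $\psi$, and they tend to zero with $\psi$ by dominated convergence. The last term of (C.5) is therefore $o(\rho)$ when $\psi\le\rho^{1/2}$, and it is $O(\rho)=o(\psi)$ when $\psi>\rho^{1/2}$. In either case (4.3) follows.

*Step 5: proof of (4.4).* For $d=1$ this is (4.2). Otherwise take $i=1$ and write $\xi=(\xi_1,\xi')$. Choose $a>0$ so small that $|\varphi_f|\ge\frac34$ on $[-a,a]^d$ and $a\le\varepsilon$. Then $|\varphi_L|\ge\frac12$ on $[-a,a]$.

By Fubini's theorem there are $\Gamma<\infty$ and a set of $\xi'\in[-a,a]^{d-1}$, of positive measure and not depending on $\check f$ or $h$, on which $\|\varphi_f(\cdot,\xi')\|\le\Gamma$. For each such $\xi'$, the function $P(\cdot,\xi')$ is a univariate exponential sum with at most $M_1$ terms. The case $d=1$ of (C.3) gives
$$\int|P(\xi_1,\xi')-\varphi_f(\xi_1,\xi')|^2\,|\varphi_L(h\xi_1)|^2\,d\xi_1\ge c\,(2+M_1h)^{-2p}.$$
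Multiply by $\prod_{i>1}|\varphi_L(h\xi_i)|^2$, which is at least $4^{1-d}$, and integrate over this set of $\xi'$ to obtain (4.4).

*Step 6: proof of (4.5).* Now $V(t)=\exp(-4\pi^2|t|^2)$. Choose $a\le1$ so that $|\varphi_f(\xi)|\ge\frac34$ for $|\xi|\le a$. If $|P|<\frac12$ on that ball, the error exceeds a positive constant.

Otherwise choose $\zeta$ as in Step 3, and apply (C.2) with $B=[0,b/h]^d$, where $b^d=4(1+\|f\|)^2Mh^d$. As in (C.4), the integral of $|P-\varphi_f|^2$ over $\zeta+B-B$ is at least one. On that set
$$V(h\xi)\ge\exp\{-4\pi^2(1+b\sqrt d)^2\},$$
and (4.5) follows.
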